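# Empirical Likelihood-Based Inference with Inconsistent Random Forests in High-Dimensional Randomized Trials: The $2/\pi$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Yan (2020) found in simulations that, when the outcome is modelled by a random forest, their cross-fitted empirical likelihood estimator is far more precise than the estimator of Wager et al. (2016). Existing theory gives the two estimators the same limit. We determine their actual limits for Breiman's forest, with bootstrap sampling and CART splits, in sparse models with block-independent covariates. Let each node try $m=\lfloor\sqrt p\rfloor$ covariates, where $n^\epsilon\le p\le n^{2-\epsilon}$, and let the minimum leaf size satisfy $p^{1/4+\epsilon}\le\ell=o(n)$. We prove that the forest equals a constant plus $(3/\pi^2)(m/p)\log^2(n/\ell)$ times a sum of decision stumps, up to a remainder of smaller order in $L^2$. Regression adjustment is therefore asymptotically equivalent to the difference in means. Empirical likelihood recovers the vanishing term, and in linear models with independent Gaussian covariates it attains exactly $2/\pi$ of the largest possible variance reduction. For somewhat larger leaves, the estimator of Liang and Yan keeps this gain when $p\ll n\log^4(n/\ell)$ and loses all of it when $p\gg n\log^4(n/\ell)$. Centring the predictions within folds removes this transition. Wald intervals remain valid.

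## 1 Introduction

In a randomized controlled trial (RCT), the difference in means is unbiased for the average treatment effect (ATE), and baseline covariates serve to reduce its variance. When there are many covariates, the outcome is usually predicted by a machine learning method. Wager et al. (2016) showed that regression adjustment with cross-fitted predictions attains the semiparametric efficiency bound if the predictions are risk consistent. Chernozhukov et al. (2018) developed the general theory.

Empirical likelihood (EL; Owen, 2001) uses the same predictions to reweight each arm. Liang and Yan (2020) combined it with cross-fitting in their machine learning and data-splitting based EL (MDEL) estimator, and proved efficiency under risk consistency. Under that assumption the two methods are asymptotically equivalent. Yet one of their main empirical findings is that the methods differ greatly when the learner is a random forest. In one design the reported standard deviation is 0.385 without adjustment, 0.354 with regression adjustment, and 0.236 with EL. Their theory does not say where this gain comes from, how large it is, or whether their intervals are valid when it occurs.

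It is known that recalibration protects against poor predictions (Guo et al., 2021; Cohen and Fogarty, 2024; Ma, Wu and Zhang, 2026; van der Laan and van der Laan, 2026). Such results assume that the predictions stabilize around a deterministic function, and express the gain through that function. For the forests studied here the limit is a constant. The whole gain comes from the next term, so that term must be found.

The theory of Breiman's (2001) forest mostly concerns consistency (Scornet, Biau and Vert, 2015; Chi et al., 2022). With $\sqrt p$ candidates per node, the bound of Klusowski and Tian (2024) gives consistency for $p=o(\log^2n)$. Mentch and Zhou (2020) interpret feature sampling as shrinkage. Closest in spirit is the population analysis in arXiv:2612.13104, where the impurity importance of a covariate is, to first order, the number of nodes at which it is eligible times its gain at the root. These results do not bound the sampling noise of the fitted forest at the scale of its vanishing signal. That is the main difficulty, because almost every split is made on an irrelevant covariate.

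This paper makes three contributions.

1. We obtain an $L^2$ expansion of the fitted forest with its exact constant. The trees are neither honest nor forced to be balanced.
2. We derive the limiting distributions of regression adjustment and of EL with this forest. This gives the $2/\pi$ law and valid intervals without risk consistency.
3. We locate the dimension at which MDEL loses its gain, give its limit law at the transition, and show that centring within folds repairs it.

Section 2 reviews the estimators and the forest. Section 3 states the results. Section 4 discusses implementation, Section 5 compares the limits with published simulations, and Section 6 concludes. Proofs are in the Appendix.

## 2 Notations and Reviews

### 2.1 The Model Setup

We observe $n$ independent copies of $(Y,X,D)$, where $X\in\mathbb R^p$, $Y=Y(D)$, and $D\in\{0,1\}$ is independent of $(X,Y(0),Y(1))$. Let $\delta=\delta_1=\Pr(D=1)\in(0,1)$ and $\delta_0=1-\delta$. Write $\theta_d=\mathrm EY(d)$, $\theta=\theta_1-\theta_0$ and $\eta^{(d)}(x)=\mathrm E[Y(d)\mid X=x]$. The asymptotic variance of the difference in means $\hat\theta_{\rm dim}=\bar Y^{(1)}-\bar Y^{(0)}$ and the efficiency bound are
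$$V_{\rm dim}=\sum_d\frac{\operatorname{Var}Y(d)}{\delta_d},\qquad V_{\rm eff}=\sum_d\frac{\mathrm E\operatorname{Var}(Y(d)\mid X)}{\delta_d}+\operatorname{Var}\{\eta^{(1)}(X)-\eta^{(0)}(X)\}.$$

Let $P$ be the law of $X$ and $\|\cdot\|$ the norm of $L^2(P)$. We write $x\prec y$ if $|x|\le(\log n)^Cy$ for a constant $C$.

### 2.2 Cross-Fitted Regression Adjustment and Empirical Likelihood

Fix $K\ge2$. Split arm $\mathbb I^{(d)}$, of size $n_d$, at random into $K$ equal folds $\mathbb I_k^{(d)}$, discarding at most $K-1$ units if necessary. Put $\mathbb I_k=\mathbb I_k^{(0)}\cup\mathbb I_k^{(1)}$. The learner $\hat g_k^{(d)}$ is trained on $\mathbb I^{(d)}\setminus\mathbb I_k^{(d)}$. Let $\hat\xi_k^{(d)}$ be its average over $\mathbb I_k$, and let $\hat\xi^{(d)}=K^{-1}\sum_k\hat\xi_k^{(d)}$. For $i\in\mathbb I_k$ set
$$G_i^{(d)}=\hat g_k^{(d)}(X_i)-\hat\xi^{(d)}.\tag{1}$$

The estimator $\hat\theta_{\rm wdtt}$ of Wager et al. (2016) is the difference between the arm averages of $Y_i-G_i^{(d)}$. MDEL maximizes $\prod_{i\in\mathbb I^{(d)}}p_i$ subject to $p_i\ge0$, $\sum p_i=1$ and $\sum p_iG_i^{(d)}=0$ in each arm, and reports
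$$\hat\theta_{\rm mdel}=\sum_{i\in\mathbb I^{(1)}}\hat p_iY_i-\sum_{i\in\mathbb I^{(0)}}\hat p_iY_i.$$
We also study the *fold-centred* EL estimator $\hat\theta_{\rm fc}$, in which (1) is replaced by
$$G_i^{(d)}=\hat g_k^{(d)}(X_i)-\hat\xi_k^{(d)}.\tag{2}$$

### 2.3 Breiman's Random Forest

Here and in Section 3.1 we consider one arm, omit $d$, and let $n$ be the training size. A tree uses multinomial bootstrap counts $w=(w_1,\dots,w_n)$. For a set $A$, put
$$N(A)=\sum_iw_i1(X_i\in A),\qquad\bar Y(A)=N(A)^{-1}\sum_iw_iY_i1(X_i\in A).$$

Each node $A$ receives an independent, uniformly random ordered list of $m$ distinct covariates. A cut divides $A$ into $A_-=A\cap\{x_j\le t\}$ and $A_+=A\setminus A_-$, where $j$ is listed and $t$ is a midpoint between consecutive in-bag values in $A$. The cut is admissible if $N(A_\pm)\ge\ell$. The node is split by the admissible cut with the largest gain
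$$\frac{N(A_-)N(A_+)}{N(A)^2}\{\bar Y(A_-)-\bar Y(A_+)\}^2.$$
Ties are broken by list order and then by the smallest $t$. A node without an admissible cut is a leaf, and there the tree $T$ predicts $\bar Y(A)$.

Let $\Theta$ consist of $w$ and the lists. The forest $\hat g$ averages $B$ trees with independent copies of $\Theta$. Define
$$q=\frac mp,\qquad a_n=\frac3{\pi^2}\,q\log^2\frac n\ell.$$

## 3 Empirical Likelihood with Inconsistent Forests

### 3.1 The Limit of the Rescaled Forest

We impose the following conditions.

- **(A1)** The covariates are partitioned into blocks $S,\beta_1,\beta_2,\dots$ of size at most a fixed $s$. The vectors $(X_S,Y(0),Y(1)),X_{\beta_1},X_{\beta_2},\dots$ are independent, and the law of the first does not depend on $n$. Covariates outside $S$ have continuous distribution functions. For some $c>0$, $\mathrm Ee^{c|Y(d)|}<\infty$ and $\operatorname{Var}(Y(d)\mid X)\ge c$.
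- **(A2)** For some $\epsilon>0$,
$$n^\epsilon\le m\le p\le n^{1/\epsilon},\quad n^{\epsilon-1}\le q\le n^{-\epsilon},\quad n^\epsilon\max\{q^{-1/2},p/m^2\}\le\ell=o(n),\quad B\ge q^{-3/2}.$$

Condition (A1) allows any dependence within blocks, discrete relevant covariates, interactions and heteroscedasticity. Liang and Yan use the default $m=\lfloor\sqrt p\rfloor$ of the package `ranger`. For this choice, (A2) holds with a smaller $\epsilon$ whenever $n^\epsilon\le p\le n^{2-\epsilon}$, $p^{1/4+\epsilon}\le\ell=o(n)$ and $B\ge2p^{3/4}$.

The *null tree* $T_0$ is grown from the same $\Theta$ with the covariates in $S$ struck from every list. Let $H(x)$ be the depth of its leaf containing $x$.

**Proposition 1.** *Under (A1)–(A2), $\|\mathrm E_\Theta H-(3/\pi^2)\log^2(n/\ell)\|=o_p\{\log^2(n/\ell)\}$.*

The squared logarithm reflects the end-cut preference of CART, which Cattaneo, Klusowski and Tian (2022) and Cattaneo, Klusowski and Yu (2025) quantified for fixed $p$. The constant is that of the critical beta-splitting tree (Aldous and Pittel, 2023).

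The signal in the forest will have variance of order $q^2$, up to logarithms. The next result shows that the irrelevant covariates together contribute less.

**Proposition 2.** *Under (A1)–(A2), the null forest $F=\mathrm E_\Theta T_0$ satisfies*
$$\mathrm E\Big\|F-\int F\,dP\Big\|^2\prec\frac qn+\frac q{\ell^2}+\frac1{p\ell}+\frac{q^2}\ell\le4n^{-\epsilon}q^2.$$
*Moreover, $\int F\,dP=\bar Y+O_p(\ell^{-1}\log^Cn)$, where $\bar Y$ is the training mean.*

For $j\in S$, define the stump $h_{j,t}=\mathrm E[Y\mid1(X_j\le t)]-\mathrm EY$, viewed as a function of $x_j$.

- **(A3)** In each arm and for each $j\in S$, there is a function $h_j$ such that $\|h_{j,t_r}-h_j\|\to0$ whenever $\|h_{j,t_r}\|\to\sup_t\|h_{j,t}\|$. At least one $h_j$ is nonzero.

The first part holds if $X_j$ is continuous or finitely valued and has a unique best partition into two half-lines. It also holds, with $h_j=0$, if $\mathrm E[Y\mid X_j]$ is constant. Put $h=\sum_{j\in S}h_j$. Since $\operatorname{Cov}(Y,h)=\sum_j\|h_j\|^2$, we have $h\ne0$.

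**Theorem 3.** *Under (A1)–(A3), with $\hat c=\int\hat g\,dP$,*
$$\Big\|\frac{\hat g-\hat c}{a_n}-h\Big\|\to0\quad\text{in probability},$$
*and $\hat c=\bar Y+O_p(\ell^{-1}\log^Cn)+o_p(a_n)$.*

Since $a_n\to0$, the forest is not risk consistent. Its centred predictions nevertheless converge in direction, to an additive function with one jump for each marginally relevant covariate.

### 3.2 The Limits of the Treatment Effect Estimators

We return to the trial and let every $\hat g_k^{(d)}$ be such a forest. Put
$$v_d=\|h^{(d)}\|^2,\qquad\gamma_d=\operatorname{Cov}(Y(d),h^{(d)})/v_d,$$
$$\psi(t_1,t_0)=\frac{D(Y-\theta_1)}{\delta_1}-\frac{(1-D)(Y-\theta_0)}{\delta_0}-(D-\delta)\sum_d\frac{t_d\gamma_dh^{(d)}(X)}{\delta_d}.$$
This is the efficient influence function plus the uncorrelated term $(D-\delta)\sum_d(\eta^{(d)}-\theta_d-t_d\gamma_dh^{(d)})/\delta_d$. Its variance is therefore
$$V(t_1,t_0)=V_{\rm eff}+\delta_0\delta_1\Big\|\sum_d\frac{\eta^{(d)}-\theta_d-t_d\gamma_dh^{(d)}}{\delta_d}\Big\|^2,\tag{3}$$
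and $V(0,0)=V_{\rm dim}$.

Define the fold offsets $e_k^{(d)}=\hat\xi_k^{(d)}-\hat\xi^{(d)}$ for MDEL, and $e_k^{(d)}=0$ for the fold-centred estimator. Let
$$\hat\kappa_d=\frac{a_n^2v_d}{a_n^2v_d+K^{-1}\sum_k(e_k^{(d)})^2}.$$

**Proposition 4.** *Under (A1)–(A3), the weights of either EL estimator $\hat\theta$ exist with probability tending to one, and*
$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\psi_i(\hat\kappa_1,\hat\kappa_0)+o_p(1).$$

**Theorem 5.** *Under (A1)–(A3),*
$$\sqrt n(\hat\theta_{\rm wdtt}-\hat\theta_{\rm dim})=o_p(1),\qquad\sqrt n(\hat\theta_{\rm fc}-\theta)\Rightarrow N\{0,V(1,1)\}.$$

**Corollary 6 (the $2/\pi$ law).** *Assume (A1)–(A2). Let the covariates in $S$ be independent, and let both $\eta^{(d)}$ be linear and nonconstant. Then*
$$V(1,1)=V_{\rm dim}-\varrho\,(V_{\rm dim}-V_{\rm eff}),$$
*where $\varrho=2/\pi$ if these covariates are Gaussian, $\varrho=3/4$ if they are uniform, and $\varrho=1$ if they are binary.*

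In the binary case, the same forest gives no gain under regression adjustment and full semiparametric efficiency under EL.

MDEL pools predictions from forests with different intercepts, and the differences compete with a signal of size $a_n$. To resolve them we require larger leaves.

- **(A4)** $\ell\ge n^\epsilon\min\{q^{-1},\sqrt n\}$.

**Theorem 7.** *Assume (A1)–(A4) and $\sqrt n\,a_n\to\alpha\in[0,\infty]$. Then*
$$\sqrt n(\hat\theta_{\rm mdel}-\theta)\Rightarrow V(\kappa_1,\kappa_0)^{1/2}Z,\qquad\kappa_d=\frac{\alpha^2v_d}{\alpha^2v_d+C_d\operatorname{Var}Y(d)/\{\delta_d(K-1)^2\}}.$$
*Here $Z\sim N(0,1)$ and $C_0,C_1\sim\chi^2_{K-1}$ are independent, and $\kappa_d=1$ when $\alpha=\infty$.*

For $m=\lfloor\sqrt p\rfloor$, MDEL therefore has asymptotic variance $V(1,1)$ if $p\ll n\log^4(n/\ell)$, and $V_{\rm dim}$ if $p\gg n\log^4(n/\ell)$. The fold-centred estimator keeps the variance $V(1,1)$ up to $p=n^{2-\epsilon}$.

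### 3.3 Variance Recovery without Risk Consistency

Let $\hat\delta_d=n_d/n$ and $\hat b_d=\sum_{\mathbb I^{(d)}}G_i^{(d)}(Y_i-\bar Y^{(d)})/\sum_{\mathbb I^{(d)}}(G_i^{(d)})^2$. Define
$$\hat\sigma^2=\frac1{n^2}\sum_i\Big\{\frac{D_i(Y_i-\bar Y^{(1)})}{\hat\delta_1}-\frac{(1-D_i)(Y_i-\bar Y^{(0)})}{\hat\delta_0}-(D_i-\hat\delta_1)\sum_d\frac{\hat b_dG_i^{(d)}}{\hat\delta_d}\Big\}^2.$$
This is an equally weighted version of the estimator of Liang and Yan, with the sign of the control-arm adjustment taken from Proposition 4.

**Theorem 8.** *Under (A1)–(A3), the fold-centred estimator satisfies $n\hat\sigma^2\to V(1,1)$ in probability, so its Wald intervals have asymptotically exact coverage. Under the conditions of Theorem 7, the MDEL intervals have at least their nominal asymptotic coverage, and exactly that coverage if $\alpha\in\{0,\infty\}$.*

## 4 Practical Implementations

The only change to MDEL is the use of (2) in place of (1). Neither $a_n$ nor $h^{(d)}$ has to be estimated, because rescaling the constraint leaves the EL weights unchanged.

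The number of trees deserves attention, since Monte Carlo error must be small relative to $a_n$. At the default $m$, order $p^{3/4}$ trees suffice. A forest should also not be discarded because its cross-validated $R^2$ is small. In Corollary 6 its population $R^2$ tends to zero even when it yields an efficient estimator.

## 5 Comparison with Published Simulations

Simulations 1 and 2 of Liang and Yan (2020) with $\rho=0$ are Gaussian models of the kind in Corollary 6. Their values of $(V_{\rm dim},V_{\rm eff})$ are $(82,7)$ and $(116.3,4)$. The table compares limiting standard deviations with those reported at the largest sample size, $(n,p)=(800,1000)$. For MDEL we use the limit with $\alpha=\infty$, which applies when $p\asymp n$. No constant is fitted.

| Estimator | Sim. 1, limit | Sim. 1, reported | Sim. 2, limit | Sim. 2, reported |
|---|---|---|---|---|
| Difference in means | 0.320 | 0.321 | 0.381 | 0.385 |
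| Regression adjustment, forest | 0.320 | 0.294 | 0.381 | 0.354 |
| MDEL, forest | 0.207 | 0.189 | 0.237 | 0.236 |
| Efficiency bound (reported: SCAD) | 0.094 | 0.093 | 0.071 | 0.072 |

MDEL attained 71% and 65% of the possible variance reduction, against the limit $2/\pi\approx64\%$. Regression adjustment attained 18% and 16%.

The comparison is only indicative. Those forests had smaller leaves than our conditions allow, and at $n=200$ the MDEL fractions were still only 25% and 20%.

## 6 Conclusions and Further Discussions

In sparse high-dimensional models, a forest that tries $\sqrt p$ covariates per node learns a sum of stumps and shrinks it to zero. Regression adjustment inherits the shrinkage, while EL is invariant to it. This explains how the two methods can differ at first order, and determines the difference.

Three questions remain open: leaves of bounded size, a growing number of relevant covariates, and dependence beyond bounded blocks. We do not claim that the restriction $p\le n^{2-\epsilon}$ is sharp.

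## Appendix: Lemmas and Proofs

Through the proof of Theorem 3 we work in one arm, assume (A1)–(A2), and take $\mathrm EY=0$. Write $x=(x_S,u)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. Tree values are bounded by $\max_i|Y_i|$ and depths by $n$. Exceptional events of this size therefore contribute negligibly to all mean squares below, and we omit these contributions.

All trees are stopped at depth $L=\lceil\log^3n\rceil$, which Lemma 3 justifies. A *box* is an intersection of at most $L$ sets of the form $\{x_j\le t\}$ or $\{x_j>t\}$.

Lists are attached in advance to all positions of depth less than $L$ in the binary tree, and $\Pr_M,\mathrm E_M$ average over lists only. A block *appears* at a node if one of its members is listed there. The list at a node is independent of the lists that lead to it. Hence, along the path of a fixed point in any tree below,
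$$\Pr\nolimits_M(\text{a given block appears})\le sqL,\qquad\Pr\nolimits_M(\text{two given blocks both appear})\le(sqL)^2.\tag{4}$$
The second bound also holds for the event that members of $S$ are listed at least twice in total.

Besides standard concentration inequalities, we use two published results.

**Gaussian coupling** (Zaitsev, 1987, Theorem 1.1, with Strassen's theorem). A sum of independent centred vectors in $\mathbb R^r$, each of norm at most $b$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $Cr^{5/2}\exp\{-t/(Cr^{5/2}b)\}$.

**Pickands' theorem** (Leadbetter et al., 1983, Theorem 12.2.9). Let $Z^*$ be the centred Gaussian process with covariance $e^{-|y-y'|/2}$, and let $\Psi(\lambda)=\lambda e^{-\lambda^2/2}/\sqrt{2\pi}$. For a fixed interval $I$, $\Pr(\sup_IZ^*>\lambda)\sim|I|\Psi(\lambda)/2$ as $\lambda\to\infty$.

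### Lemmas

The first lemma is a form of the adaptive concentration of Wager and Walther (2015).

**Lemma 1.** *W.o.p., $\max_i(w_i+|Y_i|)\prec1$, and for all boxes $A$ and $r=0,1,2$,*
$$\sum_iw_iY_i^r1(X_i\in A)-n\mathrm E[Y^r1(X\in A)]\prec1+\sqrt{nP(A)}.$$
*Consequently, uniformly over boxes with $N(A)\ge\ell$,*
$$nP(A)-N(A)\prec N(A)^{1/2},\qquad\bar Y(A)-\mathrm E[Y\mid X\in A]\prec N(A)^{-1/2},\tag{5}$$
*and $\sum_{X_i\in A}w_i\{Y_i-\bar Y(A)\}^2\ge cN(A)/2$.*

*Proof.* The counts $w$ are distributed as independent Poisson(1) variables conditioned on their sum being $n$. That event has probability of order $n^{-1/2}$, so we may take the counts to be independent. Truncating $w_i$ and $|Y_i|$ at $\log^2n$ w.o.p. changes no sum, and changes the expectations negligibly.

For each covariate choose $O(n)$ open or closed half-lines such that every half-line lies between two of them whose probabilities differ by at most $1/n$. Every box then lies between two members of a fixed family of size $\exp\{O(\log^4n)\}$ whose probabilities differ by at most $L/n$. Apply Bernstein's inequality to the positive and negative parts of the summands, with a union bound over this family.

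The consequences follow because $\mathrm E[Y^2\mid X\in A]\prec1$ when $P(A)\ge1/n$, and $\operatorname{Var}(Y\mid X\in A)\ge c$. ∎

The *location* of a cut is $\Lambda=\log\{N(A_-)/N(A_+)\}$. The cut is admissible exactly when $|\Lambda|\le\tau$, where $\tau=\log\{N(A)/\ell-1\}$.

**Lemma 2.** *There is a sequence $\epsilon_n\to0$ such that w.o.p. the following holds. For every box with $N(A)\ge4\ell$ and every interval $I\subset[-\tau,\tau]$ with $|I|\ge\epsilon_n$, the cut selected from a random list, with or without $S$ struck out, satisfies*
$$\Big|\Pr\nolimits_M(\Lambda\in I)-\frac{|I|}{2\tau}\Big|\le\epsilon_n\frac{|I|}{2\tau}.$$

*Proof.* By a diagonal argument, it suffices to obtain a uniform relative error $o(1)$ for intervals longer than a fixed constant.

Fix at most $L$ covariates, and let $J$ be the union of their blocks and $S$. Condition on the outcomes, on $w$, and on the columns in $J$. Boxes in the chosen covariates cut out at most $(n+1)^{2L}$ subsets of the sample. Fix one with $N=N(A)\ge4\ell$ for which the bound on $\max_i(w_i+|Y_i|)$ and the variance bound of Lemma 1 hold.

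*Step 1: one column.* For $X_i\in A$, let $z_i$ be proportional to $w_i\{Y_i-\bar Y(A)\}$, with $\sum z_i^2=1$. Then $\sum z_i=0$ and $z_i\prec N^{-1/2}$. Transform a column $j\notin J$ to independent uniforms $U_i$, and put
$$W(v)=\sum_{X_i\in A}z_i1(U_i\le v),\qquad\nu(v)=N^{-1}\sum_{X_i\in A}w_i1(U_i\le v).$$
The gain is proportional to the square of the score $|W|/\sqrt{\nu(1-\nu)}$, with the same factor for all covariates. Let $R_j(I)$ be the largest score among cuts located in $I$. Let $R_j$ and $\Lambda_j$ be the score and location of the best admissible cut.

With $y=\operatorname{logit}v$, the process $Z(y)=W(v)/\sqrt{v(1-v)}$ is centred and has covariance $e^{-|y-y'|/2}$. On $|y|\le\tau+1$, the product $v(1-v)$ is at least a constant times $\ell/N$. Bernstein's inequality and bracketing show that w.o.p., on this range:

- $Z\prec1$;
- $\operatorname{logit}\nu(v)-y\prec\ell^{-1/2}$;
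- the oscillation of $Z$ over intervals of length $\ell^{-1/20}$ is $\prec\ell^{-1/40}$.

The last bound also holds for $Z^*$. A grid of that mesh has $r\prec\ell^{1/20}$ points. On it, $Z$ is a sum of independent centred vectors of norm $\prec(r/\ell)^{1/2}$. Apply the Gaussian coupling with $t=\ell^{-1/4}$. It follows that, for some $c'>0$, w.o.p. and for all $I\subset[-\tau,\tau]$,
$$\sup_{I^-}|Z^*|-n^{-c'}\le R_j(I)\le\sup_{I^+}|Z^*|+n^{-c'},\tag{6}$$
where $I^-$ and $I^+$ shrink and enlarge $I$ by $n^{-c'}$ at each end.

*Step 2: tails.* Consider $\lambda\ge1$ with $q^{-1/4}\le p\Psi(\lambda)\le q^{-1}\log^3n$. By (A2), $\lambda^2\asymp\log n$.

The variances of $Z^*(y)-Z^*(y')$ are at most 2. Those of $Z^*(y)+Z^*(y')$ are bounded away from 4 when $|y-y'|\ge\iota$, for fixed $\iota>0$. The expected suprema over our range are $O(\sqrt{\log\log n})$. By the Borell–TIS inequality, each of the following events therefore has probability $o\{\Psi(\lambda)\}$:

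- $Z^*$ both exceeds $\lambda$ and falls below $-\lambda$;
- $|Z^*|$ exceeds $\lambda$ at two points at distance at least $\iota$.

Pickands' theorem and (6) now give $\Pr\{R_j(I)>\lambda\}\sim|I|\Psi(\lambda)$ for $I$ of fixed length. This is an upper bound for $\Pr(R_j>\lambda,\Lambda_j\in I)$. For a lower bound, require an exceedance in $I$ shortened by $2\iota$ at each end, and none outside $I$. Letting $\iota\to0$ gives
$$\Pr(R_j>\lambda,\ \Lambda_j\in I)=\{1+o(1)\}|I|\Psi(\lambda).\tag{7}$$
By monotonicity and additivity in $I$, this is uniform over all longer intervals.

*Step 3: counts.* The number of $j\notin J$ with $R_j>\lambda$ and $\Lambda_j\in I$ is a sum over blocks of independent variables in $[0,s]$. Its mean is at least $n^{\epsilon/5}$. By Chernoff's inequality it equals $\{1+o(1)\}p|I|\Psi(\lambda)$, except with probability $\exp(-n^{\epsilon/6})$.

Take a union bound over the chosen covariates, the sample subsets, and grids of mesh $1/n$ for $\lambda$ and the endpoints of $I$. There are $\exp\{O(\log^4n)\}$ cases. The $O(L)$ columns in $J$ affect the counts negligibly.

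Rank the available covariates by score. Break ties by an independent random ordering, which also generates the list order, and condition on it. Sandwich the top $r$ covariates between two level sets of the score. For $q^{-1/2}\le r\le q^{-1}\log^2n$, this shows that the fraction $f_r$ of them located in $I$ is $\{1+o(1)\}|I|/(2\tau)$.

*Step 4: the winner.* The best listed covariate has rank $r$ with probability $\mu_r=\binom{p-r}{m-1}/\binom pm$, which is nonincreasing in $r$. Summation by parts gives
$$\Pr\nolimits_M(\Lambda\in I)=\sum_rr(\mu_r-\mu_{r+1})f_r.$$
The weights are nonnegative and sum to one. Since $\mu_r\le q$ and $\sum_{r'>r}\mu_{r'}\le(1-q)^r$, the weights outside the range in Step 3 total at most $q^{1/2}+(p+1)e^{-\log^2n/2}=o(1/\tau)$. ∎

Let $\mathcal G$ be the event of Lemmas 1 and 2. It depends only on the data and $w$.

**Lemma 3.** *W.o.p., neither $T$ nor $T_0$ reaches depth $L$.*

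*Proof.* On $\mathcal G$, follow a training point. While $N\ge4\ell$, each step has conditional probability at least $1/(2\log n)$ of having $|\Lambda|\le1$. Such a step multiplies $N$ by at most $3/4$, so there are at most $4\log n$ of them. Once $N<4\ell$, at most three splits remain. A binomial tail bound shows that depth $L$ is reached with probability at most $\exp(-c'\log^2n)$. Sum over the training points. ∎

The next lemma uses the revealment idea of Schramm and Steif (2010).

**Lemma 4.** *Fix the data. Let $t(u,\Theta)$ be constant on the leaves of $T_0$, with $|t|\le t_0$. Let $\sum_{\mathcal J}\bar t_{\mathcal J}$ be the Hoeffding decomposition of $\bar t=\mathrm E_\Theta t$ over the independent blocks of $u$. Then*
$$\sum_{|\mathcal J|\ge1}\|\bar t_{\mathcal J}\|^2\prec qt_0^2,\qquad\sum_{|\mathcal J|\ge2}\|\bar t_{\mathcal J}\|^2\prec q^2t_0^2.$$

*Proof.* Let $u^\beta$ be $u$ with block $\beta$ resampled. Let $\pi_\beta(u)$ be the $\Theta$-probability that the path of $u$ splits on $\beta$. Then $|\bar t(u)-\bar t(u^\beta)|\le2t_0\pi_\beta(u)$. Also $\pi_\beta(u)\le sqL$ and $\sum_\beta\pi_\beta(u)\le L$. The Efron–Stein inequality gives the first bound.

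The second sum is at most
$$\tfrac14\sum_{\beta<\beta'}\mathrm E_u\{\bar t(u)-\bar t(u^\beta)-\bar t(u^{\beta'})+\bar t(u^{\beta\beta'})\}^2.$$
In a single tree, the four paths agree until their first split on one of the two blocks. If none of them later splits on the other block, the double difference is zero.

Let $\pi_{\beta\beta'}(u)$ be the probability of splitting on both blocks. The four points have the same law, so the display is at most $Ct_0^2\sum_{\beta<\beta'}\mathrm E_u\pi_{\beta\beta'}(u)^2$. Now use $\pi_{\beta\beta'}\le(sqL)^2$ and $\sum\pi_{\beta\beta'}\le L^2$. ∎

### Proofs

**Proof of Proposition 1.** Work on $\mathcal G$ and follow an independent point $u$ down $T_0$. Put $y=\log(N/\ell)$, and let $\zeta$ be its decrease in one step. By (5), $u$ enters each child with probability $1+o(1)$ times that child's share of $N$. For $\nu=(1+e^{-\Lambda})^{-1}$, define
$$E_r(\Lambda)=\nu|\log\nu|^r+(1-\nu)|\log(1-\nu)|^r,\qquad r=1,2.$$
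These functions are continuous and decay exponentially. Lemma 2 therefore gives, conditionally on the past and uniformly for $N\ge4\ell$,
$$2\tau\,\mathrm E\zeta^r=\int_{-\tau}^\tau E_r(\Lambda)\,d\Lambda+o(1).$$
Moreover,
$$\int_{\mathbb R}E_1(\Lambda)\,d\Lambda=2\int_0^1\frac{-\log\nu}{1-\nu}\,d\nu=\frac{\pi^2}3.$$

Since $y-\tau\to0$ as $y\to\infty$, for each $\iota>0$ there is a $y_0$ with the following property. For large $n$ and $y\ge y_0$, the expected decrease of $y^2$, namely $2y\mathrm E\zeta-\mathrm E\zeta^2$, is within $\iota$ of $\pi^2/3$.

Stop when $y<y_0$ or the depth is $L$, and let $H'$ be the number of steps taken. Optional stopping and the tail bound in Lemma 3 give
$$\Big|\log^2(n/\ell)-\frac{\pi^2}3\mathrm EH'\Big|\le\iota\,\mathrm EH'+y_0^2+o(1).$$
Each split reduces $N$ by at least $\ell$, so $0\le H-H'\le e^{y_0}$. Letting $n\to\infty$ and then $\iota\to0$ gives the asserted mean. By Lemma 4, the variance of $\mathrm E_\Theta H$ in $u$ is $\prec q$. ∎

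**Proof of Proposition 2.** We begin with an averaging bound. Let a box $A$ be partitioned into boxes $A'$ that do not restrict $x_S$ and have $N(A')\ge\ell$. Then
$$n\sum_{A'}P(A')\bar Y(A')=N(A)\bar Y(A)+\sum_{A'}\{nP(A')-N(A')\}\bar Y(A').\tag{8}$$
By (5), each term of the last sum is $\prec1$, and there are at most $N(A)/\ell$ terms. Taking $A$ to be the root and averaging over $\Theta$ proves the claim about $\int F\,dP$.

On $\mathcal G$ we have $T_0\prec\ell^{-1/2}$. By Lemma 4, the Hoeffding components of $F$ of order at least two contribute $\prec q^2/\ell$. It remains to bound the main effects $F_\beta$. Write $\pi_\beta=\mathrm E_u\pi_\beta(u)$, so that $\pi_\beta\prec q$ and $\sum_\beta\pi_\beta\le L$.

*Step 1: leaving out a block.* Let $T^\beta$ be the tree grown with $S\cup\beta$ struck out. It does not depend on the training values of block $\beta$. For a node $A$ of $T^\beta$ of depth less than $L$, set $\chi_A=1$ if restoring $\beta$ to the list at $A$ produces a split on $\beta$, and $\chi_A=0$ otherwise.

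If $\chi_A=1$, make that split and grow both children with $S\cup\beta$ struck out. Call the resulting function $T_A$. Put
$$f_A(u_\beta)=\chi_A\mathrm E_u[T_A(u)\mid u\in A,u_\beta],\qquad\tilde F_\beta=\mathrm E_\Theta\sum_AP(A)f_A.$$

Along a path, $T_0$ and $T^\beta$ agree until the first node with $\chi_A=1$. Paths without such a node contribute a term that does not depend on $u_\beta$. Below the first such node, $T_0$ agrees with $T_A$ unless $\beta$ appears again. Any further node with $\chi=1$ also requires a new appearance.

The lists below $A$ are independent of those already used, so the expected number of new appearances is at most $sqL$. Since centring is a contraction in $L^2$,
$$\|F_\beta\|\le\|\tilde F_\beta\|+(\log n)^C\ell^{-1/2}q\pi_\beta,\qquad\mathrm E_\Theta\sum_AP(A)\chi_A\le2\pi_\beta.\tag{9}$$
The squares of the error terms sum over $\beta$ to $\prec q^3/\ell$.

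By independence of the blocks, $f_A$ takes on each side $A_\pm$ the $P$-weighted average of the leaf values in that side. By (8), this value is $\prec\{nP(A_\pm)\}^{-1/2}+\ell^{-1}$. The two sides have probabilities $P(A_\pm)/P(A)$. Hence, however unbalanced the cut,
$$\|f_A\|^2\prec\chi_A\Big\{\frac1{nP(A)}+\frac1{\ell^2}\Big\}.\tag{10}$$

*Step 2: fluctuation.* Let $\mathrm E_\beta$ integrate over the training rows $X_{1\beta},\dots,X_{n\beta}$, with all other data fixed. Take the Hoeffding decomposition of $f_A$ in these rows. Its component $f_{A,I}$ vanishes unless $\beta$ appears at $A$ and $X_i\in A$ for every $i\in I$.

For nonempty $I$, all such nodes lie on the path of one training point. Their expected number under $\Theta$ is at most $sqL$. The Cauchy–Schwarz inequality gives
$$\Big\|\mathrm E_\Theta\sum_AP(A)f_{A,I}\Big\|^2\le sqL\;\mathrm E_\Theta\sum_AP(A)^2\|f_{A,I}\|^2.$$
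Sum over $I\ne\emptyset$, and use orthogonality, (9) and (10):
$$\mathrm E\|\tilde F_\beta-\mathrm E_\beta\tilde F_\beta\|^2\le sqL\;\mathrm E\sum_AP(A)^2\|f_A\|^2\prec q(n^{-1}+\ell^{-2})\,\mathrm E\pi_\beta.$$
The sum over $\beta$ is $\prec q/n+q/\ell^2$.

*Step 3: conditional mean.* Put $\rho_\beta=\mathrm E_\beta\pi_\beta$. By (9) and (10), $\|\mathrm E_\beta\tilde F_\beta\|\prec\ell^{-1/2}\rho_\beta$.

For $j\in\beta$, consider the event that, at some node on the path of $u$ in $T^\beta$, restoring $j$ alone produces a split on $j$. Let $\omega_j$ be its probability over $\Theta$, $u$ and the training values of $\beta$. Then
$$\max_{j\in\beta}\omega_j\le\rho_\beta\le\sum_{j\in\beta}\omega_j.$$

For $j'$ in another irrelevant block $\beta'$, define $\omega_{j,j'}$ in the same way with $\beta'$ also struck out. The two events differ only if both blocks appear along one of the two paths. By (4), $\omega_j-\omega_{j,j'}\prec q^2$.

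Next, $\omega_{j,j'}=\omega_{j',j}$. Indeed, exchanging the labels $j$ and $j'$ preserves the law of the lists and leaves the tree without both blocks unchanged. Whether the restored covariate wins depends on its block only through the ordering of its column, which is uniform in both cases.

Thus $\omega_j-\omega_{j'}\prec q^2$. Averaging over the other blocks, whose number is of order $p$, gives
$$\max_\beta\rho_\beta\prec q^2+p^{-1}\sum_\beta\rho_\beta.$$
Therefore
$$\sum_\beta\mathrm E\rho_\beta^2=\sum_\beta\mathrm E[\rho_\beta\pi_\beta]\le L\,\mathrm E\max_\beta\rho_\beta\prec q^2+p^{-1}.$$
The conditional means contribute $\prec q^2/\ell+1/(p\ell)$. Adding the contributions proves the bound, and its last inequality follows from (A2). ∎

**Proof of Theorem 3.** Work on $\mathcal G$ and fix $u$. Let $A$ be the first node on its path in $T_0$ at which $S$ appears, if there is one. The path of $x=(x_S,u)$ in $T$ is the same up to $A$. If the list at $A$ contains exactly one $j\in S$ and $T$ cuts $A$ on $j$ at $t$, set $\varsigma=h_{j,t}$. Otherwise set $\varsigma=0$.

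*Step 1: one appearance.* If $S$ never appears, then $T(x)=T_0(u)$. Suppose members of $S$ are listed exactly once along the path in $T$. Then the leaf restricts $x_S$ by at most the cut at $A$. By (A1) and (5), both $T(x)-\varsigma(x_S)$ and $T_0(u)$ are $\prec\ell^{-1/2}$.

Two or more listings have probability $\prec q^2$, and $T$, $T_0$ and $\varsigma$ are always $\prec1$. Hence, uniformly in $x$,
$$\mathrm E_M|T(x)-T_0(u)-\varsigma(x_S)|\prec q\ell^{-1/2}+q^2.\tag{11}$$

*Step 2: the selected stump.* Fix $\iota>0$ and a large constant $C_*\ge4$. Let $\mathcal E_j$ be the event that the list at $A$ meets $S$ exactly in $j$ and $N(A)\ge C_*\ell$. We claim that $\|\varsigma-h_j\|\le\iota$ on $\mathcal E_j$ for large $n$.

Let $\Gamma_j=\sup_t\|h_{j,t}\|^2$. If $\Gamma_j=0$, both functions vanish. Otherwise, by (A3), choose $0<\iota'<\Gamma_j/3$ such that $\|h_{j,t}\|^2\ge\Gamma_j-2\iota'$ implies $\|h_{j,t}-h_j\|\le\iota$. Fix $t_j$ with $\|h_{j,t_j}\|^2>\Gamma_j-\iota'$.

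If $C_*$ is large enough, Lemma 1 shows that the cut at $t_j$ leaves a count of at least $\ell$ on each side. It therefore divides the in-bag sample as some admissible cut does.

The box $A$ does not restrict $x_S$. By (5), every such cut on $j$ at $t$ has gain $\|h_{j,t}\|^2+o(1)$, and every admissible cut on an irrelevant covariate has gain $o(1)$, uniformly. The winner is thus a cut on $j$ with $\|h_{j,t}\|^2\ge\Gamma_j-2\iota'$. This proves the claim.

*Step 3: counting opportunities.* A list meets $S$ exactly in $j$ with probability $q\{1+O(q)\}$. The number of nodes on the null path with depth less than $L$ and $N\ge C_*\ell$ lies between $H-C_*$ and $H$. Removing the cases with an earlier appearance costs $\prec q^2$. Hence
$$\Pr\nolimits_M(\mathcal E_j)=q\,\mathrm E_MH(u)+O(C_*q).$$
The event that $\varsigma\ne0$ and $N(A)<C_*\ell$ has probability $O(C_*q)$, and always $\|\varsigma\|^2\le\operatorname{Var}Y$. Taking norms in $x_S$,
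$$\|\mathrm E_M\varsigma-q\,\mathrm E_MH(u)\,h\|\le s\iota q\,\mathrm E_MH(u)+O(C_*q).$$

Average over $w$ and take norms in $u$. Combine the result with (11) and Proposition 1. Since $q=o(a_n)$ and $\iota$ is arbitrary,
$$\|\mathrm E_\Theta T-F-a_nh\|=o_p(a_n).$$

*Step 4: finitely many trees.* Step 1 gives $\mathrm E\|T\|^2\prec\ell^{-1}+q\le2n^{-\epsilon/2}q^{1/2}$. Thus
$$\mathrm E\|\hat g-\mathrm E_\Theta T\|^2\le B^{-1}\mathrm E\|T\|^2=o(q^2).$$
Both assertions now follow from Proposition 2 and $\int h\,dP=0$. ∎

**Proof of Proposition 4.** Condition on the assignments and folds, with $n_d/n\to\delta_d$. All training sizes are of order $n$ and $n/\ell\to\infty$, so Theorem 3 applies with the same $a_n$ to every forest. Fix an arm and omit its superscript. Then
$$\hat g_k=\hat c_k+a_n(h+r_k),\qquad\int r_k\,dP=0,\qquad\|r_k\|=o_p(1),$$
where $r_k$ is independent of fold $k$.

For $i\in\mathbb I_k$, let $\Delta_i$ be $(h+r_k)(X_i)$ minus its average over $\mathbb I_k$. For both estimators, $G_i=e_k+a_n\Delta_i$ and $\sum_ke_k=0$.

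Write $\mathbb P_d$ and $\mathbb P$ for averages over arm $d$ and over the whole sample. Markov's and Chebyshev's inequalities, applied in each fold conditionally on its forest, give
$$\mathbb P(\Delta-h)^2=o_p(1),\qquad\mathbb P_d\Delta=(\mathbb P_d-\mathbb P)h+o_p(n^{-1/2}).\tag{12}$$
In particular, $\max_i|\Delta_i|=o_p(\sqrt n)$.

Divide $G_i$ by $(a_n^2v_d+K^{-1}\sum_ke_k^2)^{1/2}$, which does not change the weights. The result is
$$\tilde G_i=\tilde e_k+(\hat\kappa_d/v_d)^{1/2}\Delta_i,\qquad K^{-1}\sum_k\tilde e_k^2=1-\hat\kappa_d.$$
The offsets average to zero exactly in each arm. By (12) and the law of large numbers within folds,
$$\begin{aligned}\mathbb P_d\tilde G&=(\hat\kappa_d/v_d)^{1/2}(\mathbb P_d-\mathbb P)h+o_p(n^{-1/2}),\\ \mathbb P_d\tilde G^2&=1+o_p(1),\\ \mathbb P_d\tilde G(Y-\theta_d)&=(\hat\kappa_dv_d)^{1/2}\gamma_d+o_p(1).\end{aligned}\tag{13}$$

If all $\tilde G_i$ in the arm had the same weak sign, then $\mathbb P_d\tilde G^2\le\max_i|\tilde G_i|\,|\mathbb P_d\tilde G|=o_p(1)$, contrary to (13). So with probability tending to one the weights exist and equal $\{n_d(1+\lambda\tilde G_i)\}^{-1}$.

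We follow the usual EL argument (Owen, 2001, Chapter 11). The constraint reads $\mathbb P_d\tilde G=\lambda\,\mathbb P_d\{\tilde G^2/(1+\lambda\tilde G)\}$, so
$$|\lambda|\,\mathbb P_d\tilde G^2\le|\mathbb P_d\tilde G|\,(1+|\lambda|\max_i|\tilde G_i|).$$
It follows that $\lambda=O_p(n^{-1/2})$, $\max_i|\lambda\tilde G_i|=o_p(1)$, and $\lambda=\mathbb P_d\tilde G+o_p(n^{-1/2})$. Hence
$$\sum_{\mathbb I^{(d)}}\hat p_iY_i=\bar Y^{(d)}-\lambda\,\mathbb P_d\frac{\tilde G(Y-\theta_d)}{1+\lambda\tilde G}=\bar Y^{(d)}-\hat\kappa_d\gamma_d(\mathbb P_d-\mathbb P)h+o_p(n^{-1/2}).$$
Finally, $(\mathbb P_d-\mathbb P)h=(2d-1)\,\mathbb P\{(D-\delta)h\}/\delta_d+o_p(n^{-1/2})$. Subtracting the two arms completes the proof. ∎

**Proof of Theorem 5.** Regression adjustment subtracts $\mathbb P_dG=a_n\mathbb P_d\Delta=O_p(a_n/\sqrt n)$ from each arm mean, and $a_n\to0$. For the fold-centred estimator $\hat\kappa_d=1$, so Proposition 4 and the central limit theorem apply. ∎

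**Proof of Corollary 6.** Write $\eta^{(d)}=\theta_d+\sum_jb_j^{(d)}(X_j-\mathrm EX_j)$. Independence gives $h_{j,t}^{(d)}=b_j^{(d)}Q_{j,t}$, where $Q_{j,t}=\mathrm E[X_j-\mathrm EX_j\mid1(X_j\le t)]$.

For a standard Gaussian covariate, $\|Q_{j,t}\|^2=\phi(t)^2/[\Phi(t)\{1-\Phi(t)\}]$. Its logarithmic derivative is $-2t+M(t)-M(-t)$, where the normal hazard $M$ satisfies $0<M'<1$. The unique maximum is therefore $2/\pi$, at $t=0$. For a uniform covariate on $[0,1]$, the explained fraction of variance is $3t(1-t)$, with unique maximum $3/4$. For a binary covariate it is 1.

Thus (A3) holds. Let $Q_j$ be the optimal $Q_{j,t}$, so that $h^{(d)}=\sum_jb_j^{(d)}Q_j$. Orthogonality gives $\gamma_d=1$. The residuals $X_j-\mathrm EX_j-Q_j$ are independent, with variances $(1-\varrho)\operatorname{Var}X_j$. By (3), $V(1,1)-V_{\rm eff}=(1-\varrho)\{V(0,0)-V_{\rm eff}\}$. ∎

**Proof of Theorem 7.** We have $\hat\xi_k=\hat c_k+O_p(a_n/\sqrt n)$. By (A4), $\ell^{-1}\log^Cn=o(a_n+n^{-1/2})$. Let $\bar Y_k^{(d)}$ be the mean outcome in $\mathbb I_k^{(d)}$. The formula for $\hat c$ in Theorem 3 gives
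$$e_k^{(d)}=-\frac{\bar Y_k^{(d)}-\bar Y^{(d)}}{K-1}+o_p(a_n+n^{-1/2}).$$

If $\alpha=\infty$, then $e_k^{(d)}=o_p(a_n)$ and $\hat\kappa_d\to1$. If $\alpha<\infty$, then
$$\frac nK\sum_k(e_k^{(d)})^2\Rightarrow\frac{\operatorname{Var}Y(d)}{\delta_d(K-1)^2}\,C_d.$$

Given the assignments, the fold contrasts of the two arms are independent of each other. They are also uncorrelated with the arm means of $Y$, $h^{(0)}$ and $h^{(1)}$. The multivariate central limit theorem gives joint convergence to independent limits. The sum in Proposition 4 is a linear combination of those centred arm means, with coefficients continuous in $(\hat\kappa_1,\hat\kappa_0)$. The continuous mapping theorem finishes the proof. ∎

**Proof of Theorem 8.** The product $\hat b_dG_i^{(d)}$ is invariant to rescaling $G$. By (12) and (13), up to an error that vanishes in empirical mean square,
$$\hat b_dG_i^{(d)}=\hat\kappa_d\gamma_dh^{(d)}(X_i)+\gamma_d(\hat\kappa_dv_d)^{1/2}\tilde e_k^{(d)},\qquad i\in\mathbb I_k.$$
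Since $\mathrm E[\psi(t_1,t_0)\mid D]=0$, the law of large numbers within folds gives
$$n\hat\sigma^2=V(\hat\kappa_1,\hat\kappa_0)+\frac{\delta_0\delta_1}K\sum_k\Big\{\sum_d\frac{\gamma_d(\hat\kappa_dv_d)^{1/2}\tilde e_k^{(d)}}{\delta_d}\Big\}^2+o_p(1).$$

The middle term is nonnegative and at most $C\sum_d\hat\kappa_d(1-\hat\kappa_d)$. It is zero for the fold-centred estimator, and it vanishes in probability for MDEL when $\alpha\in\{0,\infty\}$.

Finally, $V\ge V_{\rm eff}>0$. The proofs of Theorems 5 and 7 therefore give $\sqrt n(\hat\theta-\theta)/V(\hat\kappa_1,\hat\kappa_0)^{1/2}\Rightarrow N(0,1)$ for both estimators. The coverage statements follow. ∎
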